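# The Decidability Boundary of Most General Constrained Rewriting with Value-Ground Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Most general rewriting applies a logically constrained rule to all instances of a constrained term at once and records the result in a growing constraint. We ask how much computational power this constraint adds. To isolate it, we consider finite systems of *value-ground* rules, in which every variable is logical. On ordinary terms these are ground rewrite systems.

We show that joinability and confluence of their most general rewriting are decidable if the underlying model is finite, and undecidable for every infinite model, even with equality as its only relation. Here confluence refers to all constrained terms, with fresh function symbols allowed. Reachability and termination are decidable for a class of models that includes the finite ones, pure equality and dense linear order. Over these models, constraints can be kept linear in the size of the current term, for fixed rules and a fixed start term. Finally, the first-order theory of reachability, with constrained terms as parameters, is undecidable already over the Booleans.

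## 1 Introduction

Ground rewriting is the best understood decidable fragment of term rewriting. Termination [9] and confluence [6, 13] are decidable for finite ground systems, and so is the whole first-order theory of rewriting [7].

Logically constrained term rewrite systems (LCTRSs) [10] add built-in data, such as integers or bit vectors. Their *logical* variables stand for values only. In many rules every variable is logical, for instance in calculation rules, in transitions of integer programs, and in recursive definitions like $\mathsf{sum}(x)\to x+\mathsf{sum}(x-1)\ [x>0]$. We call such rules *value-ground*. They describe ground systems, and over a finite model they describe finite ground systems.

Analysis tools, however, rewrite constrained terms. Takahata, Schöpf, Nishida and Aoto [16] formalized this practice as *most general rewriting*. A step requires all instances of a constrained term to be reducible, and it appends the constraint of the rule to that of the term. They remark that constraints grow in this way, and expect simplification to keep the growth harmless. But a constraint can correlate distant parts of a term, which a ground system cannot do. This changes basic properties.

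**Example 1.1.** Consider the following rules over the Booleans:
$$\mathsf h(x)\to\mathsf g(y)\ [y=x],\quad \mathsf h(x)\to\mathsf g(y)\ [y=\neg x],\quad \mathsf g(x)\to\mathsf c\ [x],\quad \mathsf g(x)\to\mathsf c\ [\neg x].$$
They are confluent on terms. With $x$ logical, $\mathsf{pair}(x,\mathsf h(x))\ [\mathsf{true}]$ rewrites to both $\mathsf{pair}(x,\mathsf g(y))\ [y=x]$ and $\mathsf{pair}(x,\mathsf g(y))\ [y=\neg x]$. These are inequivalent normal forms.

In the other direction, the single rule $\mathsf a\to\mathsf g(y)\ [\mathsf{true}]$ gives the term $\mathsf a$ two normal forms, whereas most general rewriting gives it only one.

This raises a question. *Which decidability results for ground rewriting survive when value-ground rules act on constrained terms?* The following table gives our answer. *Tame* models (Definition 4.1) include the finite ones, $(\mathbb N,=)$ and $(\mathbb Q,<)$.

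| Problem | Finite models | Infinite models |
|---|---|---|
| Reachability, termination | decidable | decidable if tame |
| Joinability, confluence | decidable | always undecidable |
| First-order theory of reachability, with parameters | undecidable | always undecidable |

Confluence allows fresh symbols in constrained terms, such as $\mathsf{pair}$ above or the symbol $\approx$ of a critical pair. The results on confluence also hold without fresh symbols when all sorts are theory sorts.

We also confirm the expectation about constraint growth for value-ground rules over tame models. With one non-logical variable per rule, exponentially large constraints can be unavoidable.

Section 2 fixes notation, and Section 3 introduces our main tool, the *effect* of a rewrite sequence. Section 4 treats constraint growth, reachability and termination. Sections 5 and 6 prove the two halves of the dichotomy for joinability and confluence, and Section 7 treats the first-order theory. Section 8 discusses related work, and Section 9 concludes.

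## 2 Preliminaries

We use standard rewriting notation and follow the definitions of [16].

*Constrained Terms.* Sorts and symbols are divided into theory and term ones, with finitely many theory sorts. A model $\mathcal M$ interprets the theory part, and each of its elements is a constant, called a *value*. The sort $\mathsf{Bool}$, the connectives, and equality on each theory sort are always present. The model is *finite* if it has finitely many values. A finite model is given by tables and may be part of the input.

An (existentially) *constrained term* is an expression $S=\Pi X.\,s\ [\exists\vec x.\varphi]$. The set $X\subseteq\mathit{Var}(s)$ of *logical* variables contains the free variables of the constraint, and $\vec x$ does not occur in $s$. We consider only satisfiable constraints. The instances of $S$ are the terms $s\sigma$ where $\sigma$ maps $X$ to values satisfying the constraint. We write $S\sim T$ if $S$ and $T$ have the same instances, and $|S|$ for the number of positions of $s$.

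*Most General Rewriting.* A rule $\rho\colon\Pi Z.\,\ell\to r\ [\pi]$ satisfies
$$\mathit{Var}(\pi)\cup(\mathit{Var}(r)\setminus\mathit{Var}(\ell))\subseteq Z\subseteq\mathit{Var}(\ell,r,\pi).$$
We assume that $\ell$ is linear, contains no value, and is not a variable. A fresh variant of $\rho$ applies to $S$ at position $p$ if

1. $s|_p=\ell\mu$ for a substitution $\mu$ with domain $\mathit{Var}(\ell)$,
2. $\mu$ maps $\mathit{Var}(\ell)\cap Z$ to values and variables of $X$, and
3. $(\exists\vec x.\varphi)\Rightarrow(\exists\vec z.\pi\mu)$ is valid, where $\vec z$ lists $\mathit{Var}(\pi)\setminus\mathit{Var}(\ell)$.

Then $S\to T$, where $T$ has the term $t=s[r\mu]_p$ and the constraint $\varphi\wedge\pi\mu$, in which all variables outside $t$ are bound. Its logical variables are $(X\cap\mathit{Var}(t))\cup(\mathit{Var}(r)\setminus\mathit{Var}(\ell))$.

*Value-Ground Systems.* A rule is *value-ground* if $Z=\mathit{Var}(\ell,r,\pi)$. For such rules, linearity and the absence of values in $\ell$ can be arranged with fresh variables and equations. We omit the prefix $\Pi$ when all variables are logical. Unless stated otherwise, $\mathcal R$ is a finite set of value-ground rules. It may include calculation rules $f(\vec x)\to y\ [y=f(\vec x)]$.

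*Decision Problems.* A *reduct* of $S$ is any $T$ with $S\to^*T$. We say that $S$ *reaches* $T$ if some reduct of $S$ is equivalent to $T$. Two constrained terms are *joinable* if they have equivalent reducts, and $S$ is *confluent* if any two of its reducts are joinable.

The system $\mathcal R$ is *mg-confluent* if all constrained terms, over all extensions of the term signature, are confluent. It is *mg-terminating* if there is no infinite sequence of most general steps.

## 3 Effects of Rewrite Sequences

In this section, we separate the shape of a rewrite sequence from its action on values. The first two lemmas are routine and are proved in the appendix.

**Definition 3.1 (Skeletons and Bundles).** The *skeleton* of a term is obtained by replacing each value of sort $\tau$ with a constant $\square_\tau$. Variables in skeletons are treated as constants. We write $I(a)$ for the set of terms with skeleton $a$. A *bundle* is a nonempty subset of some $I(a)$.

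The bundle $[\![S]\!]$ consists of the instances of $S$ in which only the logical variables are instantiated. Every finite bundle has this form, since it is described by a disjunction of conjunctions of equations. For a value-ground rule $\rho$, let
$$[\![\rho]\!]=\{(\ell\sigma,r\sigma)\mid\sigma\text{ maps }Z\text{ to values satisfying }\pi\}\subseteq I(\ell^\circ)\times I(r^\circ),$$
where $\ell^\circ$ and $r^\circ$ result from replacing all variables and values with boxes.

For a relation $\alpha$, we write $\alpha(A)$ for the image of $A$, and $\operatorname{dom}\alpha=\{u\mid\alpha(u)\neq\varnothing\}$. We also write $A|_p=\{u|_p\mid u\in A\}$. The next lemma is a variant of the value interpretation of [2].

**Lemma 3.2 (Steps on Bundles).**

1. $S\sim T$ iff $[\![S]\!]\eta=[\![T]\!]$ for some renaming $\eta$.
2. A value-ground rule $\rho$ applies to $S$ at $p$ iff $[\![S]\!]|_p\subseteq\operatorname{dom}[\![\rho]\!]$. The result has the bundle $\{u[w]_p\mid u\in[\![S]\!],\ (u|_p,w)\in[\![\rho]\!]\}$.

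We use item 2 to define steps on arbitrary bundles. Three consequences are used repeatedly.

- *Subsets.* A step from $A$ is also possible from every nonempty subset of $A$, and leads to a subset of the result.
- *Projections.* A step inside the $i$th argument of $A$ induces a step of $A|_i$, and every step of $A|_i$ arises in this way. The other projections $A|_j$ do not change, because every member of $A$ has a successor.
- *Variables.* Steps neither move, create nor erase the variables of a bundle. Hence two reducts of one constrained term are equivalent iff their bundles are equal.

Since a step must succeed on all members of a bundle, ordinary composition of relations does not describe consecutive steps. We use *demonic* composition, familiar from program semantics, together with products:
$$\alpha;\beta=\{(u,w)\mid\alpha(u)\subseteq\operatorname{dom}\beta,\ w\in\beta(\alpha(u))\},$$
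$$f(\alpha_1,\dots,\alpha_n)=\{(f(\vec u),f(\vec v))\mid(u_i,v_i)\in\alpha_i\text{ for all }i\}.$$
Products $f(A_1,\dots,A_n)$ of sets are defined likewise. For a constant $f$, including a box, the empty product of sets is $I(f)$ and that of relations is the identity on $I(f)$.

**Lemma 3.3 (Laws of Composition).**

1. $A\subseteq\operatorname{dom}(\alpha;\beta)$ iff $A\subseteq\operatorname{dom}\alpha$ and $\alpha(A)\subseteq\operatorname{dom}\beta$. In that case $(\alpha;\beta)(A)=\beta(\alpha(A))$. Composition is associative.
2. $f(\alpha_1,\dots,\alpha_n);f(\beta_1,\dots,\beta_n)=f(\alpha_1;\beta_1,\dots,\alpha_n;\beta_n)$.

**Definition 3.4 (Scripts and Effects).** A *script* is a rewrite sequence on skeletons with the ground rules $\ell^\circ\to r^\circ$, in which each step is labelled with its rule $\rho$ and position $p$. The *effect* of such a step from $a$ is
$$\{(u,u[w]_p)\mid u\in I(a),\ (u|_p,w)\in[\![\rho]\!]\}.$$
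The effect of a script is the demonic composition of the effects of its steps, or the identity if it is empty. We write $E(a,b)$ for the set of effects of scripts from $a$ to $b$.

By the two lemmas, a script with effect $\alpha$ can be carried out on $S$ iff $[\![S]\!]\subseteq\operatorname{dom}\alpha$. The resulting reduct has the bundle $\alpha([\![S]\!])$.

Let $Q$ be a finite set of skeletons that is closed under subterms and contains all $\ell^\circ$ and $r^\circ$.

**Lemma 3.5 (Decomposition of Effects).**

1. For $b\in Q$, the set $E(f(\vec s),b)$ consists of the effects $f(\vec\alpha);h$ with $\alpha_i\in E(s_i,b_i)$, $f(\vec b)\in Q$ and $h\in E(f(\vec b),b)$.
2. For $a\in Q$, the set $E(a,f(\vec t))$ consists of the effects $h;f(\vec\beta)$ with $f(\vec a)\in Q$, $h\in E(a,f(\vec a))$ and $\beta_i\in E(a_i,t_i)$.
3. The set $E(s,t)$ consists of the effects $\alpha;\beta$ with $a\in Q$, $\alpha\in E(s,a)$ and $\beta\in E(a,t)$, together with the products $f(\vec\alpha)$, $\alpha_i\in E(s_i,t_i)$, if $s=f(\vec s)$ and $t=f(\vec t)$.
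4. The sets $E(a,b)$ with $a,b\in Q$ form the least family that contains the identities and all $[\![\rho]\!]$, and is closed under composition and under products with source and target in $Q$.

*Proof.* A step inside the $i$th argument has an effect of the form $f(\mathrm{id},\dots,\alpha,\dots,\mathrm{id})$. By Lemma 3.3(2), the effects of scripts without root steps are therefore exactly the products of effects. In particular, all relations listed are effects.

Conversely, the skeletons immediately before and after a root step lie in $Q$. For item 1, cut the script before its first root step, or at its end if there is none. For item 2, cut it after its last root step, or at its start. For item 3, cut it before a root step if there is one.

Item 4 follows by induction on the length of the script, and then on the size of $a$. A root step splits the script into that step and two shorter scripts between members of $Q$. A script without root steps splits into scripts on the arguments, which are no longer and have smaller sources. ∎

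## 4 Bounding Constraints and Deciding Reachability and Termination

We first consider models in which the family of Lemma 3.5(4) can be computed.

**Definition 4.1 (Tame Models).** A model is *tame* if its first-order theory, with the values as constants, is decidable, and any finite set of theory symbols yields only finitely many inequivalent first-order formulas in a given finite set of free variables.

Finite models are tame. So are $(\mathbb N,=)$ and $(\mathbb Q,<)$ with the Booleans added, by quantifier elimination.

**Theorem 4.2 (Linear Bound on Constraints).** Let $\mathcal M$ be tame and $\mathcal R$ value-ground. From $\mathcal R$ and $S$ one can compute a number $K$ such that every reduct $T$ of $S$ is equivalent to a reduct obtained in at most $K|T|$ steps. For fixed $\mathcal R$ and $S$, the constraint of that reduct has $O(|T|)$ symbols. Reachability is decidable.

*Proof.* Let $Q$ contain the skeleton of $S$, and identify the members of $I(a)$ with tuples of values. Every effect is first-order definable with the theory symbols of $\mathcal R$. Thus the sets $E(a,b)$ are finite, and equality of effects is decidable. Saturation according to Lemma 3.5(4) therefore computes all effects between members of $Q$, together with one script for each. Let $K$ be the greatest length of these scripts.

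By Lemma 3.5(2) and induction on $t$, every effect in $E(a,t)$ with $a\in Q$ has a script of length at most $K|t|$. This proves the first claim. The second follows because a step only adds a copy of some $\pi$, with variables replaced by variables or values.

Equivalent constrained terms have the same size. To decide whether $S$ reaches $T$, we thus try the finitely many scripts of length at most $K|T|$ and test equivalence by Lemma 3.2(1). ∎

The bound fails without value-groundness, even over the Booleans.

**Example 4.3.** Take lists of Booleans and the rule $\mathsf{nil}\to\mathsf{false}:\mathsf{nil}$. For each of the finitely many relations $\pi$ between pairs of Booleans, add the rule
$$\Pi\{x,y,x',y'\}.\ x:y:z\to x':y':z\ [\pi],$$
in which $z$ is not logical. Let $m\ge1$ and $w_0\in A\subseteq\{\mathsf{true},\mathsf{false}\}^m$.

From $\mathsf{nil}$, produce a list consisting of a flag followed by $m$ arbitrary entries. For each $w\notin A$, do the following. Set the flag to $\mathsf{true}$ and move it to the end, clearing it if an entry differs from $w$. Then move it back, overwriting the entries with $w_0$ if it is set. This maps $w$ to $w_0$ and fixes all other words. After a final step that clears the flag, the bundle represents $A$.

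So $\mathsf{nil}$ has at least $2^{2^m}-1$ inequivalent reducts of size $O(m)$. Over a finite signature there are, up to renaming, $2^{O(n\log n)}$ expressions with at most $n$ symbols. Some of these reducts therefore need constraints with $\Omega(2^m/m)$ symbols, however they are simplified.

**Theorem 4.4 (Termination).** Over a tame model, mg-termination of value-ground systems is decidable.

*Proof.* Let $\mathcal D$ be the least family of subsets of the sets $I(a)$, $a\in Q$, that is closed under

- products with skeleton in $Q$, including empty products,
- projections $A\mapsto A|_i$, and
- the maps $A\mapsto h(A)$ and $A\mapsto\{u\in\operatorname{dom}h\mid h(u)\subseteq A\}$, for effects $h$ between members of $Q$.

As before, $\mathcal D$ is finite and computable by saturation. By Lemma 3.5(2) and induction on the target, it contains the domain of every effect with source in $Q$.

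Form a graph on the nonempty members of $\mathcal D$. It has an edge from $A$ to each $A|_i$, and an edge from $A$ to $h(A)$ for each $h$ as above with $A\subseteq\operatorname{dom}h$. Mark the edges given by some $h=[\![\rho]\!]$. We claim that mg-termination fails iff some cycle contains a marked edge.

Suppose there is such a cycle. Follow it forever, maintaining a bundle $B$ and a position $p$ such that $B|_p$ is the current vertex. A projection edge extends $p$, and any other edge is carried out at $p$. This gives an infinite sequence of steps. The same steps are possible from any singleton subset of the first vertex, which is the bundle of a constrained term.

Conversely, suppose some bundle starts an infinite sequence. If the sequence has no root step, then one of the projections also starts an infinite sequence. Projecting decreases the skeleton, so we eventually find a root step. Hence some bundle $A$ with skeleton in $Q$ starts an infinite sequence. The domains of the effects of its prefixes form a descending chain in $\mathcal D$, and all contain $A$. The chain stabilizes at a vertex that starts an infinite sequence.

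From any such vertex we can continue to another one. If its sequence has a root step, take one edge to the bundle before the first root step, and then the marked edge. Otherwise take a suitable projection edge. Only finitely many projections can be consecutive, so this walk contains infinitely many marked edges. As the graph is finite, one of them lies on a cycle. ∎

Reachability on terms takes polynomial time for explicitly given ground systems. Constraints increase this cost by one exponential.

**Proposition 4.5.** For value-ground systems over finite models, reachability is EXPTIME-complete if the relations $[\![\rho]\!]$ and the two bundles are given by truth tables.

*Proof.* Put both skeletons into $Q$ and let $N$ be the input size. Then $|Q|$, all arities and all $|I(a)|$ with $a\in Q$ are at most $N$. Hence $|E(a,b)|\le2^{N^2}$, and saturation takes exponential time, as does trying all renamings.

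Universality of nondeterministic bottom-up tree automata with arities at most two is EXPTIME-hard [15; 5, Chapter 1]. Make the automaton complete and encode its states with logarithmically many Booleans. For each input symbol $f$, take the rules
$$\mathsf{gen}\to f(\mathsf{gen},\dots,\mathsf{gen}),\qquad f(\mathsf q(\vec x_1),\dots,\mathsf q(\vec x_n))\to\mathsf q(\vec y)\ [\pi_f],$$
where $\pi_f$ is the transition relation of $f$. Add $\mathsf q(\vec x)\to\mathsf{ok}\ [\vec x\text{ is not final}]$. All tables have polynomial size.

The arguments of $f(\mathsf{gen},\dots,\mathsf{gen})$ evolve independently. By induction, the bundles with root $\mathsf q$ reachable from $\mathsf{gen}$ are exactly the sets of states that the automaton reaches on single trees. Thus $\mathsf{gen}$ reaches $\mathsf{ok}$ iff some tree is rejected. ∎

## 5 Deciding Joinability and Confluence over Finite Models

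Joinability compares two reducts of unbounded size. Confluence also quantifies over arbitrary bundles, and there are too many of these to label the positions of a term with them. We therefore quantify over effects instead.

Let $\mathcal M$ be finite. Let $F$ be a finite signature that contains all values and all symbols of $\mathcal R$, and possibly some variables treated as constants. The structure $\mathfrak E$ has two kinds of elements: the terms over $F$, and the effects between their skeletons. It has the ternary relation $(u,v)\in\alpha$ and a predicate for the effects of single steps.

**Theorem 5.1 (Theory of Effects).** For a value-ground system over a finite model, the first-order theory of $\mathfrak E$, with terms as parameters, is decidable, uniformly in $\mathcal M$, $F$ and $\mathcal R$.

*Proof.* A relation on finite trees is *recognizable* if a tree automaton accepts the overlays of its tuples. Such relations are effectively closed under Boolean operations, cylindrification and projection, and their emptiness is decidable [5, Chapter 3]. It thus suffices to encode effects by trees so that the relations of $\mathfrak E$ become recognizable.

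A *code* consists of two skeletons $s,t$, a set $P$ of pairwise parallel positions of both, and labels. The skeletons must agree outside their subterms at $P$. The labels are as follows.

- Each position $p$ of $s$ at or below $P$, with $f=s(p)$, carries $a_p\in Q$ and $h_p\in E(f(a_{p1},\dots,a_{pn}),a_p)$, where $f(a_{p1},\dots,a_{pn})\in Q$.
- Each position $p$ of $t$ at or below $P$, with $g=t(p)$, carries $b_p\in Q$ and $k_p\in E(b_p,g(b_{p1},\dots,b_{pm}))$, where $g(b_{p1},\dots,b_{pm})\in Q$.
- For $p\in P$ we have $a_p=b_p$.

Define, from the leaves upwards,
$$\alpha_p=f(\alpha_{p1},\dots,\alpha_{pn});h_p,\qquad\beta_p=k_p;g(\beta_{p1},\dots,\beta_{pm}).$$
The code denotes the set of pairs $(u,v)\in I(s)\times I(t)$ that agree outside their subterms at $P$ and satisfy $(u|_p,v|_p)\in\alpha_p;\beta_p$ for all $p\in P$. By Lemma 3.5(1)–(3), codes denote exactly the effects.

A code is a tree with domain $\mathit{Pos}(s)\cup\mathit{Pos}(t)$ over a finite alphabet, which is computable by Lemma 3.5(4). The conditions on codes are local, so the codes form a recognizable set. The effects of single steps are denoted by a recognizable subset: require $P=\{p\}$ and $k_p=[\![\rho]\!]$ for a rule $\rho$, and require all other $h_q$ and $k_q$ to be identities.

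It remains to recognize $(u,v)\in\alpha$ on the overlay of $u$, $v$ and a code of $\alpha$. The automaton checks the skeletons and the agreement of $u$ and $v$ locally. At or below $P$, it computes, where defined,
$$U_p=\alpha_p(u|_p),\qquad D_p=\operatorname{dom}\beta_p,\qquad V_p=\{w\mid(w,v|_p)\in\beta_p\}.$$
These are subsets of $I(a_p)$ or $I(b_p)$, so they range over a finite set. To compute them, let
$$U=f(U_{p1},\dots,U_{pn}),\quad D=g(D_{p1},\dots,D_{pm}),\quad V=g(V_{p1},\dots,V_{pm}),$$
except that $U=\{u|_p\}$ if $f$ is a box, and $V=\{v|_p\}$ if $g$ is a box. The definition of composition gives
$$U_p=\begin{cases}h_p(U)&\text{if }U\subseteq\operatorname{dom}h_p,\\ \varnothing&\text{otherwise,}\end{cases}$$
$$D_p=\{w\in\operatorname{dom}k_p\mid k_p(w)\subseteq D\},\qquad V_p=\{w\in D_p\mid k_p(w)\cap V\neq\varnothing\}.$$
Finally, at each $p\in P$ the automaton checks $U_p\subseteq D_p$ and $U_p\cap V_p\neq\varnothing$. This says precisely that $(u|_p,v|_p)\in\alpha_p;\beta_p$. ∎

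The next lemma removes the quantifier over bundles from the definition of confluence. Here $F$ consists of just the values and the symbols of $\mathcal R$.

**Lemma 5.2 (Characterization of Confluence).** A value-ground system over a finite model is mg-confluent iff the following holds in $\mathfrak E$:

> (∗) For all effects $\alpha,\beta$ with $D=\operatorname{dom}\alpha\cap\operatorname{dom}\beta\neq\varnothing$, there are effects $\gamma,\delta$ such that $(\alpha;\gamma)(u)=(\beta;\delta)(u)\neq\varnothing$ for all $u\in D$.

If all sorts are theory sorts, (∗) is also equivalent to confluence of all constrained terms over the given signature.

*Proof.* Assume (∗). We first extend it to effects whose source $s$ may contain variables or symbols outside $F$, by induction on $s$. No step removes such a symbol, so if $s=f(\vec s)$ contains one, no script from $s$ has a root step. Then $\alpha=f(\vec\alpha)$, $\beta=f(\vec\beta)$ and $D=f(\vec D)$, where each $D_i=\operatorname{dom}\alpha_i\cap\operatorname{dom}\beta_i$ is nonempty. The induction hypothesis gives $\gamma_i$ and $\delta_i$. By Lemma 3.3(2), we can take $\gamma=f(\vec\gamma)$ and $\delta=f(\vec\delta)$.

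Now let $\alpha(A)$ and $\beta(A)$ be the bundles of two reducts of $S$, where $A=[\![S]\!]$. Then $A\subseteq D$. By Lemma 3.3(1), the scripts of $\gamma$ and $\delta$ can be carried out on these reducts, and $\gamma(\alpha(A))=\delta(\beta(A))$. Hence $S$ is confluent.

Conversely, assume mg-confluence and let $\alpha,\beta,D$ be as in (∗). For $u\in D$, let $\mathrm{val}(u)$ list the values in $u$ from left to right. With a fresh symbol $\mathsf{mark}$, the finite set
$$\{\mathsf{mark}(\mathrm{val}(u),u)\mid u\in D\}$$
is the bundle of a constrained term. All steps from it and from its reducts take place in the last argument. Carry out the scripts of $\alpha$ and $\beta$ there, and join the results by scripts with effects $\gamma$ and $\delta$ on that argument. Then $D$ lies in the domains of $\alpha;\gamma$ and $\beta;\delta$, and the set
$$\{\mathsf{mark}(\mathrm{val}(u),w)\mid u\in D,\ w\in(\alpha;\gamma)(u)\}$$
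equals the corresponding set for $\beta;\delta$. Since $\mathrm{val}(u)$ determines $u\in D$, we obtain (∗).

If all sorts are theory sorts, replace $\mathsf{mark}(v_1,\dots,v_k,u)$ with
$$(v_1=z_1)\wedge\dots\wedge(v_k=z_k)\wedge(u=z_0),$$
where the $z_i$ are non-logical variables. No redex contains such a variable, so again all steps take place inside $u$. ∎

**Theorem 5.3 (Decidability over Finite Models).** For value-ground systems over finite models, the following are decidable:

1. joinability of two constrained terms;
2. confluence of a given constrained term;
3. mg-confluence;
4. whether some constrained term over a given finite signature has two inequivalent normal forms.

*Proof.* Domains, images and compositions are first-order definable in $\mathfrak E$. We express each property there and apply Theorem 5.1. Item 3 is the sentence (∗).

For items 1 and 2, add the non-logical variables of the input to $F$. The given bundles are finite, so they are definable with parameters. The constrained terms $S$ and $T$ are joinable iff, for one of the finitely many sort-preserving bijections $\eta$ between their non-logical variables,
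$$\exists\alpha,\beta.\quad[\![S]\!]\eta\subseteq\operatorname{dom}\alpha\ \wedge\ [\![T]\!]\subseteq\operatorname{dom}\beta\ \wedge\ \alpha([\![S]\!]\eta)=\beta([\![T]\!]).$$
Confluence of $S$ says that this formula holds, without renaming, for $\gamma([\![S]\!])$ and $\delta([\![S]\!])$ whenever $[\![S]\!]\subseteq\operatorname{dom}\gamma\cap\operatorname{dom}\delta$.

For item 4, let $F$ be the given signature with one variable per sort. Identifying variables of the same sort affects neither the steps nor the equality of two reducts of one bundle. A bundle is normal iff it lies in the domain of no single step, which is expressible for definable bundles. For effects $\alpha,\beta$ and a term $v$, let
$$B=\{u\in\operatorname{dom}\alpha\cap\operatorname{dom}\beta\mid v\notin\beta(u)\}.$$
We test whether there are $\alpha,\beta,v$ such that $v\in\alpha(B)$ and both $\alpha(B)$ and $\beta(B)$ are normal. If so, the finite bundle $B$ has two distinct normal forms.

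Conversely, suppose a bundle $A$ has distinct normal forms $\alpha(A)$ and $\beta(A)$, say with $v\in\alpha(A)\setminus\beta(A)$. Then $A\subseteq B$. A bundle containing a normal bundle is normal, so the test succeeds. ∎

For mg-terminating systems, item 4 decides confluence over a fixed finite signature, also in the presence of term sorts.

## 6 Undecidability over Infinite Models

We now show that finiteness cannot be weakened, not even to tameness. Let $\tau$ be a theory sort with infinitely many values, and fix one value $o$ of this sort.

It is undecidable whether a two-counter machine, started with zero counters, halts [11]. Given such a machine, a *letter* is a tuple $x=(x.\mathit{pc},x.\mathit{id},x.1,x.2)$. The first component encodes an instruction label by Booleans, and the others have sort $\tau$. Let $x_0=(\mathit{pc}_0,o,o,o)$, where $\mathit{pc}_0$ is the initial label. In a sequence $x_0,x_1,\dots$, the number $m$ will be represented by $x_m.\mathit{id}$.

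The constraint $\chi(v,w,u,x)$ on four letters states the following.

- We have $x.\mathit{id}\neq v.\mathit{id}$.
- The label $u.\mathit{pc}$ belongs to a non-halting instruction, acting on counter $c$, and $x$ agrees with $u$ on the other counter.
- If the instruction is "increment $c$ and go to $k$", then $x.\mathit{pc}=k$, and $u.c=v.\mathit{id}$ implies $x.c=w.\mathit{id}$.
- If it is "if $c=0$ go to $k$, else decrement $c$ and go to $k'$", there are two cases. If $u.c=o$, then $x.\mathit{pc}=k$ and $x.c=o$. Otherwise $x.\mathit{pc}=k'$, and $u.c=w.\mathit{id}$ implies $x.c=v.\mathit{id}$.

A sequence $x_1,\dots,x_n$ is *correct* if $\chi(x_i,x_{i+1},x_j,x_{j+1})$ holds for all $0\le i\le j<n$.

**Lemma 6.1.** A correct sequence of length $n$ exists iff the machine makes at least $n$ steps.

*Proof.* Suppose the machine makes $n$ steps, and choose distinct values $d_0=o,d_1,\dots,d_n$. If the configuration at time $j$ is $(k,m_1,m_2)$, then $m_1,m_2\le j$. We put
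$$x_j=(k,d_j,d_{m_1},d_{m_2}).\tag{1}$$
Since the $d_i$ are distinct, all conditions of $\chi$ hold.

Conversely, take a correct sequence and let $d_j=x_j.\mathit{id}$. These values are distinct by the first condition. We show by induction on $j\le n$ that the machine makes $j$ steps and that (1) holds. This is clear for $j=0$.

For $j<n$, the instruction at time $j$ is non-halting. Let $m\le j$ be the value of its counter $c$. Then $x_j.c=o$ iff $m=0$, so the next label is right. The next value of $c$ is right by the instance of $\chi$ with $i=m$ for an increment or a successful zero test, and with $i=m-1$ for a decrement. The other counter is copied. ∎

**Theorem 6.2 (Undecidability over Infinite Models).** Over every infinite model, joinability is undecidable for one value-ground rule, and mg-confluence is undecidable for three. The constraints use only Booleans, connectives, equality and one fixed value. The result also holds with calculation rules added, and for confluence without fresh symbols.

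*Proof.* We build a rule that emits arbitrary letters and guesses a violation of correctness. Its registers $z=(e,g,u,v,w)$ consist of an error flag $e$, a flag $g$ indicating that a pair is stored, the last letter $u$, and the stored pair $(v,w)$. Let $z_0=(\mathsf{false},\mathsf{false},x_0,x_0,x_0)$.

Given $z$ and a letter $x$, the *candidates* are the pair $(u,x)$ and, if $g$ is true, the pair $(v,w)$. The constraint $\theta(z,x,z')$ is the disjunction of the following cases, where $e'$ is the error flag of $z'$.

1. Both $e$ and $e'$ are true.
2. The flag $e$ is false, $e'$ is true, and $\chi(\hat v,\hat w,u,x)$ fails for some candidate $(\hat v,\hat w)$.
3. The flag $e$ is false and, for some candidate $(\hat v,\hat w)$, both $\chi(\hat v,\hat w,u,x)$ and $z'=(\mathsf{false},\mathsf{true},x,\hat v,\hat w)$ hold.

Every $z$ and $x$ admit some $z'$. When $e'$ is true, the other components of $z'$ are unconstrained. Using term symbols of result sort $\tau$, consider
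$$\begin{aligned}\rho\colon&\ \mathsf q(z)\to\mathsf{cons}(x,\mathsf q(z'))\ [\theta(z,x,z')],\\ \rho_1\colon&\ \mathsf{start}\to\mathsf q(z)\ [z=z_0],\\ \rho_2\colon&\ \mathsf{start}\to\mathsf q(z)\ [z=z_0\vee e].\end{aligned}$$

Let $S_1$ and $S_2$ be the two one-step reducts of $\mathsf{start}$. From each there is exactly one maximal rewrite sequence, which applies $\rho$ forever. Let $A_n$ and $B_n$ be the respective bundles after $n$ steps. Their skeleton determines $n$, so $S_1$ and $S_2$ are joinable iff $A_n=B_n$ for some $n$.

We have $B_n=A_n\cup C_n$, where $C_n$ consists of all terms
$$\mathsf{cons}(x_1,\dots\mathsf{cons}(x_n,\mathsf q(z))\dots)$$
whose final error flag is true. Starting from $z_0$, the rule only tests instances $\chi(x_i,x_{i+1},x_j,x_{j+1})$ with $i\le j$. It can test any chosen instance, unless it raises the error flag earlier, by storing $(x_i,x_{i+1})$ and keeping it. Thus a member of $C_n$ lies in $A_n$ iff its sequence of letters is incorrect.

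It follows that $A_n=B_n$ iff there is no correct sequence of length $n$. By Lemma 6.1, $S_1$ and $S_2$ are joinable under $\{\rho\}$ iff the machine halts.

Now let $\mathcal R$ consist of the three rules and any calculation rules, and let $\mathcal R_1=\mathcal R\setminus\{\rho_2\}$. If the machine does not halt, then $\mathsf{start}$ is not confluent.

Suppose it halts. All proper subterms of redexes are values, and the left-hand sides of $\mathcal R_1$ have distinct root symbols. So two different $\mathcal R_1$-steps from a bundle are at parallel positions. Neither changes the projection at the other position, and they commute by Lemma 3.3(2). Hence $\mathcal R_1$ is confluent on bundles, over any signature.

Choose $n$ with $A_n=B_n$. The scripts $\rho_1\rho^n$ and $\rho_2\rho^n$ have the same effect, and therefore also have the same effect in every context. The two ends of any $\rho_2$-step are thus $\mathcal R_1$-joinable. Any two $\mathcal R$-reducts of a bundle are then $\mathcal R_1$-convertible, and hence joinable. ∎

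Theorems 5.3 and 6.2 give our main result.

**Corollary 6.3 (Dichotomy).** For finite value-ground systems over a model $\mathcal M$, each of joinability and mg-confluence is decidable iff $\mathcal M$ is finite.

The commutation theorem of [16] postpones all equivalence transformations to the end of a rewrite sequence. In the joinability instances above, every step is forced and always applicable. The undecidability comes entirely from asking whether that final equivalence ever holds.

## 7 Undecidability of the First-Order Theory of Constrained Terms

One might expect Theorem 5.3 to follow from a decidable first-order theory of constrained terms, as in the ground case [7]. A single quantifier already rules this out.

**Theorem 7.1 (One Quantifier Suffices).** Over every model, the following is undecidable: given a value-ground system and constrained terms $T_1,T_2,T_3$, does every constrained term that reaches both $T_1$ and $T_2$ also reach $T_3$? Only Boolean constraints are needed.

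*Proof.* Extend the configurations of a two-counter machine by the number $j$ of steps made. For $n\ge1$, encode $(k,m_1,m_2,j)$ with $m_1,m_2,j\le n$ by a word of length $n$ with four tracks. The first repeats $k$, and the others hold the numbers in unary. Take the alphabet $\Gamma$ to be a set of all Boolean tuples of a suitable length, and let $\#\notin\Gamma$.

A finite automaton over $\Gamma\times(\Gamma\cup\{\#\})$, with initial state $q_0$, accepts the pairs $(u,v)$ of equal length $n\ge1$ such that

- $v$ encodes the initial configuration, or
- $u$ and $v$ encode successive configurations, or
- $u$ encodes a configuration with $j=n$, and $v=\#^n$.

Call a nonempty set $A\subseteq\Gamma^n$ *closed* if $u\in A$ implies $v\in A$ for every accepted pair $(u,v)$. If the machine halts in fewer than $n$ steps, its configurations form a closed set. If it makes $n$ steps, a closed set would contain the configurations up to time $n$, and then $\#^n$, which is impossible. Hence a closed set exists for some $n$ iff the machine halts.

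We use the automaton states as binary term symbols and take the rules
$$\begin{aligned}\mathsf{nil}&\to q_0(\mathsf{true},\mathsf{true}),\\ \mathsf{cons}(x,q(y,z))&\to q'(y',z')\ [\,y'=(y\wedge x=a)\ \wedge\ z'=(z\wedge x=b)\,],\\ \mathsf{top}(q(y,z))&\to\mathsf{out}(w)\ [\neg z\wedge(w\Rightarrow y)].\end{aligned}$$
The second rule is present for each transition from $q$ to $q'$ on $(a,b)$, with $x=\#$ read as $\mathsf{false}$. The third is present for each final $q$. For $i=1,2$, add
$$\mathsf{cons}(x,\mathsf{nil})\to\mathsf e_i,\qquad\mathsf{cons}(x,\mathsf e_i)\to\mathsf e_i.$$
Let $T_i=\mathsf{top}(\mathsf e_i)$ for $i=1,2$, and $T_3=\mathsf{out}(w)\ [\mathsf{true}]$.

A constrained term reaches both $T_1$ and $T_2$ iff its bundle consists of terms $\mathsf{top}(\mathsf{cons}(x_n,\dots\mathsf{cons}(x_1,\mathsf{nil})\dots))$ with $n\ge1$. Such bundles correspond to the nonempty sets $A\subseteq\Gamma^n$. (If calculation rules are present, the letters may also be unevaluated theory terms. Evaluating them first gives such a bundle.)

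A script from this skeleton to $\mathsf{out}(\square)$ is an accepting run on some pair $(u,v)$. Before its last step, the flags $y$ and $z$ record, for each word of $A$, whether it equals $u$ and whether it equals $v$. The last step is applicable iff $v\notin A$. Its result always contains $\mathsf{out}(\mathsf{false})$, and contains $\mathsf{out}(\mathsf{true})$ iff $u\in A$.

Thus $T_3$ is reached iff $A$ is not closed. The property in the theorem holds iff the machine does not halt. ∎

## 8 Related Work

Most general rewriting is due to Takahata et al. [16]. Aoto, Nishida and Schöpf [2] characterize it through sets of instances, and Lemma 3.2 follows their idea. To our knowledge, the decision problems considered here have not been studied for this relation. Schöpf, Mitterwallner and Middeldorp [14] prove that confluence *on terms* is undecidable for terminating LCTRSs. Their systems use integer arithmetic and non-logical variables, whereas Theorem 6.2 concerns constrained terms and uses neither.

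The codes in Section 5 are runs of the ground tree transducers of [6, 7], enriched with relations on values. When no values occur, Theorem 5.1 reduces to the decidability of the theory of one-step and many-step ground rewriting [7]. Ground confluence is even decidable in cubic time [8], but Example 1.1 shows that this does not decide mg-confluence. The cycle test of Theorem 4.4 adapts the classical termination argument for ground systems [9].

Summarizing a nested computation by a relation is familiar from the determinization of visibly pushdown automata [1]. Bundles of unary terms resemble pushdown configurations with hidden content and visible height, whose module checking is studied by Bozzelli [3]. Clemente and Lasota [4] use saturation over oligomorphic structures for ordinary pushdown reachability, and tameness plays the same role here. The guessing of violations in Section 6 adapts the technique by which Neven, Schwentick and Vianu [12] prove universality of register automata undecidable.

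## 9 Conclusion

For finite value-ground systems, passing from terms to constrained terms separates three groups of problems that are all decidable for ground rewriting. Reachability and termination remain decidable over tame models. Joinability and mg-confluence remain decidable exactly over finite models. The first-order theory of reachability with parameters is undecidable over every model.

Two questions about finite models remain open. We have not determined the complexity of mg-confluence. Nor do we know whether confluence of all constrained terms is decidable when the signature has term sorts, fresh symbols are forbidden, and the system is not mg-terminating.

## A Omitted Proofs

*Proof of Lemma 3.2.* (1) The instances of $S$ are the substitution instances of members of $[\![S]\!]$. This gives the implication from right to left.

Suppose $S\sim T$ and $u\in[\![S]\!]$. Then $u=v\sigma$ and $v=u'\sigma'$ for some $v\in[\![T]\!]$ and $u'\in[\![S]\!]$. Since $u=u'\sigma'\sigma$ has the same skeleton as $u'$, we get $u=u'$, and $\sigma'\sigma$ fixes the variables of $u$. So $\sigma'$ renames these variables injectively, and $u\sigma'=v$. This renaming is determined by the two skeletons and does not depend on $u$. Hence $[\![S]\!]\eta\subseteq[\![T]\!]$ for one renaming $\eta$. The symmetric argument yields its inverse on the variables concerned, and so the opposite inclusion.

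(2) The term $\ell$ is linear, contains no value, and has only logical variables. Conditions 1 and 2 of a step therefore hold iff $[\![S]\!]|_p$ has the skeleton $\ell^\circ$. Given this, condition 3 says that the matching of $\ell$ with each member of $[\![S]\!]|_p$ extends to a solution of $\pi$. Together these conditions state $[\![S]\!]|_p\subseteq\operatorname{dom}[\![\rho]\!]$.

The bundle of the result consists of the terms $s[r\mu]_p\sigma$, where $\sigma$ assigns values to $X$, $\vec x$ and $Z\setminus\mathit{Var}(\ell)$ and satisfies $\varphi\wedge\pi\mu$. The last group of variables is fresh. Choosing $\sigma$ thus amounts to choosing $u=s\sigma\in[\![S]\!]$ and then $w=r\mu\sigma$ with $(u|_p,w)\in[\![\rho]\!]$. ∎

*Proof of Lemma 3.3.* (1) By definition, $u\in\operatorname{dom}(\alpha;\beta)$ iff $\varnothing\neq\alpha(u)\subseteq\operatorname{dom}\beta$, and then $(\alpha;\beta)(u)=\beta(\alpha(u))$. Applying this to all $u\in A$ gives the first two claims. They say that demonic composition corresponds to composition of the partial maps $A\mapsto\alpha(A)$, defined for nonempty $A\subseteq\operatorname{dom}\alpha$. Such a map determines $\alpha$ through its values on singletons, so associativity follows.

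(2) Fix $f(u_1,\dots,u_n)$. If some $\alpha_i(u_i)$ is empty, both sides give the empty set. Otherwise, the product of the sets $\alpha_i(u_i)$ lies in the product of the sets $\operatorname{dom}\beta_i$ iff $\alpha_i(u_i)\subseteq\operatorname{dom}\beta_i$ for every $i$. If this fails, both sides again give the empty set. If it holds, both give the product of the sets $\beta_i(\alpha_i(u_i))$. ∎
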